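# Completing Layouts with Fixed Ends: the Worst-Case Quality of a Bandwidth Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Enumerative algorithms for the bandwidth problem fix the first and last nodes of a layout and estimate from below the bandwidth $\phi_\tau$ of its best completion. Caprara and Salazar-González obtain such an estimate $\lambda_\tau$ from an integer relaxation that can be solved in polynomial time. We study how much any other bound can gain over it. For a connected graph with $n$ nodes and bandwidth $\phi$, with any number of nodes fixed at the two ends of the layout, we prove that $\phi_\tau=O(\lambda_\tau+\phi\log n)$ and that $\phi_\tau\le 17\lambda_\tau\phi$. The second inequality is tight up to a constant factor, even for trees. In the first, $\log n$ cannot be replaced by $o(\log n/\log\log n)$. Indeed, fixing only the first and the last node can make $\phi_\tau$ larger than both $\phi$ and $\lambda_\tau$ by a factor $\Omega(\log n/\log\log n)$. The same gaps hold for the bilevel strengthenings of the relaxation, whose values never exceed $\lambda_\tau+2\phi$.

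**Key words:** bandwidth, partial layout, integer relaxation, worst-case analysis, randomized algorithm.

## 1 Introduction

The *bandwidth* $\phi(G)$ of a graph $G$ is the smallest possible length of the longest edge when the nodes are placed at distinct integer points of a line. It is $\mathcal{NP}$-hard to approximate within any constant factor [7]. The exact methods of Del Corso and Manzini [6] and of Caprara and Salazar-González [3] build the layout from one or both ends. Each subproblem is given by a partial layout $\tau$, and is discarded when a lower bound on the bandwidth $\phi_\tau(G)$ of its best completion is too large.

The bound at the core of [3], here called $\lambda_\tau(G)$, requires the nodes to take distinct positions, but keeps only the distance constraints that involve a fixed node. It is further strengthened in [3] by bilevel programs, and related bounds are used in [1]. These relaxations work well in experiments, but we know of no analysis of their worst case that takes the fixed nodes into account.

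A completion can be expensive for two evident reasons: the relaxation has a large value, or $G$ has no good layout at all. The relaxation may miss the second reason, as the example of a clique at the end of a path in [3] shows. We ask how much it can miss *besides* this. Our answer, for partial layouts that fix nodes only at the ends, is

$$\max\{\lambda_\tau(G),\phi(G)\}\le\phi_\tau(G)\le\min\Big\{17\,\lambda_\tau(G)\,\phi(G),\ C\big(\lambda_\tau(G)+\phi(G)\log n\big)\Big\},\tag{1}$$

where $C$ is an absolute constant (Propositions 3 and 7). In particular, once $\lambda_\tau(G)\ge\phi(G)\log n$, no valid bound improves on the relaxation by more than a constant factor, however long it takes to compute. The product in (1) is attained up to a constant factor by trees (Proposition 9). The logarithm is needed up to a factor $O(\log\log n)$, even when only two nodes are fixed (Proposition 10).

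The closest earlier result that we know is due to Chudnovsky, Lokshtanov and Nevo [4, Theorem 1.4]. It extends a map given on a node set $S$ to an embedding into an arbitrary connected host graph that is large enough. When the host is a path, it yields $\phi_\tau(G)=O(|S|^7\phi(G)^3\lambda_\tau(G))$ in our setting. If only the left end is fixed, one may also contract the fixed nodes, apply Feige's upper bound on bandwidth in terms of density [9], and fold the resulting layout. This gives $O\big((\lambda_\tau(G)+\phi(G))\log^{3.5}n\sqrt{\log\log n}\big)$. The layout returned by the relaxation itself does not prove (1). With one fixed node it is a breadth-first order, and such orders can have bandwidth as large as any fixed power of $\log n$ on graphs of bounded bandwidth [8].

Our proof of the logarithmic bound uses the Hardy–Littlewood maximal inequality, and random delays in the spirit of Leighton, Maggs and Rao [12]. Our examples adapt the jobs of widely different frequencies that Feige and Scheideler [10] used for job shop scheduling. Their analysis by nested intervals is related to that of the combs of Chung and Seymour [5]. Feige and Talwar [11] found a loss of the same order $\log n/\log\log n$ under a different restriction, namely that the whole backbone of a caterpillar be laid out in order.

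Section 2 deals with the relaxations and the product bound, Section 3 proves the logarithmic bound, and Section 4 presents the examples.

### Basic definitions and notation

Throughout, $G=(V,E)$ is connected and $n:=|V|\ge2$. We write $d(u,v)$ for the distance in $G$, and $N_j(v)$ for the set of nodes within distance $j$ of $v$. A *layout* is a bijection $\pi:V\to\{1,\dots,n\}$, and its bandwidth is $\max_{(u,v)\in E}|\pi_u-\pi_v|$. We use the standard lower bound [2, 3]

$$\alpha(G):=\max_{v\in V}\ \max_{j\ge1}\left\lceil\frac{|N_j(v)|-1}{2j}\right\rceil\le\phi(G).$$

A *partial layout* is an injection $\tau:S\to\{1,\dots,n\}$, where $\emptyset\ne S\subseteq V$. The nodes in $S$ are *fixed* and those in $F:=V\setminus S$ are *free*. A *completion* of $\tau$ is a layout that agrees with $\tau$ on $S$, and $\phi_\tau(G)$ is the least bandwidth of a completion. We call $\tau$ an *end layout* if $S$ is the disjoint union of a set $L$ filling the first $|L|$ positions and a set $R$ filling the last $|R|$ positions. One of $L$ and $R$ may be empty.

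A *leveling* of $U\subseteq V$ is a function $f:U\to\mathbb Z$ such that $|f(u)-f(v)|\le1$ whenever $u,v\in U$ are adjacent. Its *width* is the largest number of nodes on one level. The pointwise minimum, maximum and median of levelings are levelings. Sorting the nodes by a leveling of width $X$ gives bandwidth at most $2X-1$. Conversely, a layout $\pi$ of bandwidth $p$ gives the leveling $\lceil\pi/p\rceil$, of width at most $p$.

## 2 Old and New Bounds for Partial Layouts

### 2.1 The distance relaxation

Let $\lambda_\tau(G)$ be the least positive integer $\lambda$ for which some completion $\pi$ of $\tau$ satisfies

$$|\pi_u-\pi_v|\le\lambda\,d(u,v),\qquad u\in S,\ v\in V.\tag{2}$$

Clearly $\lambda_\tau(G)\le\phi_\tau(G)$. For an end layout, this is relaxation (23) of [3] (relaxation (18) if $R=\emptyset$), together with the condition that edges between fixed nodes have length at most $\lambda$. The other constraints between fixed nodes follow from these by cutting a shortest path at its fixed nodes.

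The upper bounds in (1) use only the following consequences of (2).

**Proposition 1** *Let $\tau$ be an end layout and $\lambda:=\lambda_\tau(G)$.*

*(a) For each $j\ge1$, at most $\lambda j$ free nodes are within distance $j$ of $L$, and likewise for $R$.*

*(b) $d(u,v)>|F|/\lambda$ for all $u\in L$ and $v\in R$.*

*(c) Only the last $\lambda$ nodes of $L$ and the first $\lambda$ nodes of $R$ can have free neighbors.*

*(d) Let $f:F\to\{0,\dots,T\}$ be a leveling of width $X$, with $f\le1$ on the neighbors of $L$ and $f\ge T-1$ on the neighbors of $R$. Then sorting $F$ by $f$ gives a completion of bandwidth at most $2X+\lambda$.*

**Proof.** Let $\pi$ satisfy (2). A free node within distance $j$ of $L$ has its position between $|L|+1$ and $|L|+\lambda j$, which gives (a). For $u\in L$ and $v\in R$ we have $\tau_v-\tau_u>|F|$, which gives (b). A node $u\in L$ with a free neighbor has $\tau_u\ge|L|+1-\lambda$, which gives (c).

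In (d), edges within $F$ have length less than $2X$ and edges within $S$ have length at most $\lambda$. A free neighbor of $L$ receives one of the first $2X$ free positions, so by (c) its edges to $L$ have length less than $2X+\lambda$. The case of $R$ is symmetric. □

### 2.2 The bilevel relaxations

For a trial value $\phi$, the bilevel relaxations of [3, Section 3.3] compute a last feasible position $\ell_v$ for each node. One may start from $\ell_u=\tau_u$ on $S$ and $\ell_v=n$ on $F$. The value of a free node $v$ is then lowered to the largest $\rho_v$ over all assignments $\rho$ of distinct positions to $v$ and to certain other nodes $u$, subject to

$$\rho_u\le\ell_u,\qquad\rho_v-\rho_u\le\phi\,d(u,v).\tag{3}$$

Depending on the variant, $u$ ranges over some neighbors of $v$, all its neighbors, or all nodes closer to $L$ than $v$. First feasible positions are computed symmetrically. The value $\phi$ is accepted if the edges between fixed nodes have length at most $\phi$ and some completion puts every node between its first and last feasible position.

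**Proposition 2** *For every end layout $\tau$, each of these relaxations has value at most $\lambda_\tau(G)+2\alpha(G)$.*

**Proof.** Write $\lambda:=\lambda_\tau(G)$ and $\alpha:=\alpha(G)$, take $\phi:=\lambda+2\alpha$, and let $\pi$ satisfy (2). Define

$$\ell^*_v:=\min\Big\{n,\ \min_{u\in S}\big(\tau_u+\lambda\,d(u,v)\big)\Big\}.$$

Then $\pi\le\ell^*$, $\ell^*=\tau$ on $S$, and $|\ell^*_u-\ell^*_v|\le\lambda\,d(u,v)$ for all $u,v$.

Fix $v$, and give each $u\in V$ the nonempty interval $I_u:=[\max\{1,\ell^*_v-\phi\,d(u,v)\},\ \ell^*_u]$. Note that $I_v=\{\ell^*_v\}$. We claim that these intervals have distinct integer representatives. By Hall's theorem, it suffices to show that each integer interval $[a,c]\subseteq[1,n]$ contains at most $c-a+1$ of them. For $a=1$ this follows from $\pi\le\ell^*$. For $a>1$, let $j$ be the largest $d(u,v)$ over the nodes $u$ with $I_u\subseteq[a,c]$, if there are any. Then $a\le\ell^*_v-\phi j$ and $c\ge\ell^*_v-\lambda j$, so $c-a+1\ge2\alpha j+1\ge|N_j(v)|$. This proves the claim.

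As long as $\ell\ge\ell^*$, the representatives satisfy (3) for all $u$, with $\rho_v=\ell^*_v$. Hence every update preserves $\ell\ge\ell^*\ge\pi$. By symmetry $\pi$ also respects the first feasible positions, and $\phi$ is accepted. □

### 2.3 A bound that does not depend on $n$

If only the left end is fixed, one can fold an optimal layout at each fixed node having a free neighbor (see, e.g., [4]). With two ends, one must also keep $L$ away from $R$. We do so by folding only a small connected piece around each such node.

**Proposition 3** *For every end layout $\tau$, $\phi_\tau(G)\le17\,\lambda_\tau(G)\,\phi(G)$.*

**Proof.** Let $\sigma$ be a layout of bandwidth $b:=\phi(G)$, let $\lambda:=\lambda_\tau(G)$, and put $T:=\lfloor|F|/(2\lambda b)\rfloor$. If $T=0$, apply Proposition 1(d) to the zero function.

Otherwise, let $L'\subseteq L$ and $R'\subseteq R$ consist of the nodes with a free neighbor, so that $|L'|,|R'|\le\lambda$. We work in the graph induced by $L'\cup F\cup R'$. For $u\in L'\cup R'$, consider the leveling $c_u(x):=\lceil|\sigma_x-\sigma_u|/b\rceil$, and let $C_u$ be the component of $u$ in the subgraph induced by $\{x:c_u(x)<T\}$. Since $|C_u|\le2bT\le|F|/\lambda$, Proposition 1(b) shows that $C_u$ does not meet both $L$ and $R$.

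Let $g_u$ equal $c_u$ on $C_u$ and $T$ elsewhere. It is a leveling, because a node of $C_u$ with a neighbor outside $C_u$ has $c_u=T-1$. Put

$$g:=\min_{u\in L'}g_u,\qquad g':=T-\min_{u\in R'}g_u,$$

where an empty minimum equals $T$. Both functions are $0$ on $L'$ and $T$ on $R'$. On $F$ we have $g>0$ and $g'<T$. Each of them takes any value strictly between $0$ and $T$ at most $2\lambda b$ times.

Give the $i$-th free node in the order $\sigma$ the value $s:=\lceil i/(4\lambda b)\rceil$. This is a leveling of $F$ with values in $\{1,\dots,T\}$, as $|F|<2\lambda b(T+1)\le4\lambda bT$. Let $f$ be the median of $g,s,g'$ on $F$. It lies between $g$ and $g'$, so it meets the conditions of Proposition 1(d) at the neighbors of $L$ and $R$. It never equals $0$, and it equals $T$ only where $s=T$. Its width is therefore at most $8\lambda b$, and the completion has bandwidth at most $16\lambda b+\lambda$. □

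## 3 Finding Good Completions

In this section $\tau$ is an end layout, and $\sigma$ is a given layout of the subgraph induced by $F$, of bandwidth at most $b$, where $b\ge1$ is an integer. For $v\in W\subseteq F$, let $\mathrm{rk}_W(v)\in\{1,\dots,|W|\}$ be the rank of $v$ within $W$ in the order $\sigma$. Adjacent nodes of $W$ have ranks differing by at most $b$. We fix the constants

$$A:=2^{10},\qquad\kappa:=2^{26}.$$

Two kinds of leveling are at our disposal. Distances from $L$ and $R$ respect the fixed nodes, but may produce crowded levels. Ranks in $\sigma$ produce no crowded levels, but ignore the fixed nodes. We follow the distances where levels are light and switch to $\sigma$ where they are crowded. Each switch creates smaller problems of the same type, and random delays make it unlikely that many of them contribute to the same level.

### 3.1 Strips and crossings

A *strip* of *height* $h\ge1$ is a set $U\subseteq V$ with a leveling $y:U\to\{0,\dots,h\}$. Its *bottom* and *top* consist of the nodes with $y=0$ and $y=h$, and may be empty. The other nodes are *interior*. They are required to be free, and their number is the *weight* of the strip. For $0\le a<a'\le h$, the *substrip* $[a,a']$ consists of the nodes with $a\le y\le a'$, with the leveling $y-a$.

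A *crossing* of *length* $T\ge1$ is a leveling $f:U\to\{0,\dots,T\}$ that equals $0$ on the bottom and $T$ on the top. We write $\mathrm{load}_f(t)$ for the number of interior nodes with $f=t$. A crossing of a substrip extends to a leveling of the whole strip, with value $0$ below the substrip and $T$ above it.

A strip is *thin* if its height $h$ is a multiple of $4$ and its weight is at most $2bh$. It is *$\Lambda$-tame* if, for every $j\ge1$, at most $\Lambda j$ interior nodes have $y\le j$ and at most $\Lambda j$ have $y\ge h-j$.

### 3.2 Combining crossings

The first construction cuts a heavy strip, along the order $\sigma$, into thin strips that can be crossed independently.

**Proposition 4** *Consider a strip of height $h=4T$ and weight at most $mbh$, where $m$ and $T$ are positive integers. One can construct $m$ thin strips of height $h$ such that any crossings $f_1,\dots,f_m$ of them, of length $T$, yield a crossing $f$ of the given strip, of length $T$, with*

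$$\mathrm{load}_f(t)\le\sum_{i=1}^m\big(\mathrm{load}_{f_i}(t)+2b\big),\qquad0<t<T.$$

**Proof.** Let $W$ be the set of interior nodes and $J_i:=\{(i-1)bh+1,\dots,ibh\}$. The function

$$s_i(v):=\min\big\{T,\ \lceil\mathrm{dist}(\mathrm{rk}_W(v),J_i)/b\rceil\big\}$$

is a leveling of $W$ that takes each value strictly between $0$ and $T$ at most $2b$ times. The set $W_i:=\{v\in W:s_i(v)<T\}$ has at most $bh+2bT\le2bh$ nodes. The $i$-th thin strip consists of $W_i$, the bottom and the top.

Let $g_i:=\max\{f_i,s_i\}$ on $W_i$ and $g_i:=T$ on $W\setminus W_i$. This is a leveling of $W$, since a node of $W_i$ adjacent to $W\setminus W_i$ has $s_i=T-1$. Define $f:=\min_ig_i$ on $W$, with $f:=0$ on the bottom and $f:=T$ on the top.

If $v\in W$ is adjacent to the bottom, choose $i$ with $s_i(v)=0$, so that $f(v)\le f_i(v)\le1$. If $v$ is adjacent to the top, then $g_i(v)\ge T-1$ for all $i$. No edge joins the bottom to the top. Hence $f$ is a crossing. Finally, if $f(v)=t$ with $0<t<T$, then $f_i(v)=t$ or $s_i(v)=t$ for some $i$. □

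The second construction crosses a tame strip using only a few substrips of small total height. It also controls the loads at $0$ and $T$.

**Proposition 5** *Consider a $\Lambda$-tame strip of height $h$, where $\Lambda\ge b$ is an integer. If $h<8A$, it has a crossing of length $1$ with loads at most $8A\Lambda$. If $h\ge8A$, one can construct an integer $T\ge1$ with $T+1\le h/A$, and substrips $Z_i$ of heights $h_i$, with the following properties.*

*(a) Each $h_i$ is a multiple of $4$, $Z_i$ has weight at most $2\Lambda h_i$, and $\sum_ih_i\le8h/A$.*

*(b) Any crossings $f_i$ of the $Z_i$, of lengths $h_i/4$, yield a crossing $f$ of the strip, of length $T$, with*

$$\mathrm{load}_f(t)\le8A\Lambda+\sum_{(i,t')\in P(t)}\mathrm{load}_{f_i}(t'),\qquad0\le t\le T.$$

*Here $P(t)$ does not depend on the $f_i$. It consists of at most two pairs, with distinct indices $i$ and with $0<t'<h_i/4$, and $P(0)=P(T)=\emptyset$.*

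**Proof.** If $h<8A$, take $f:=\min\{y,1\}$. Otherwise, let $p\ge1$ satisfy $A2^{p+2}\le h<A2^{p+3}$.

*The substrips.* For $i=1,\dots,p$, divide $[A2^i,A2^{i+1}]$ into $A/8$ substrips of height $h_i:=2^{i+3}$. Their total weight is at most $\Lambda A2^{i+1}$, so one of them has weight at most $2\Lambda h_i$. Call it $Z_i$. Choose $Z_{2p+1-i}$ in the same way, measuring from the top. Since $A2^{p+1}\le h/2$, the substrips $Z_1,\dots,Z_{2p}$ appear in this order and share at most boundary levels. Their total height is at most $2^{p+5}\le8h/A$. This proves (a).

For $i=0,\dots,2p$, put $e_i:=2^{\min\{i,2p-i\}}$ and $t_{i+1}:=t_i+e_i$, where $t_0:=0$. Let $T:=t_{2p+1}=3\cdot2^p-2$, so that $T+1\le h/A$. For $1\le i\le2p$ we have $e_{i-1}+e_i\le h_i/4$. Extend $f_i$ to the whole strip and set

$$g_i:=t_{i-1}+\min\{f_i,\ e_{i-1}+e_i\}.$$

This leveling has values in $[t_{i-1},t_{i+1}]$. It equals $t_{i-1}$ at and below the bottom of $Z_i$, and $t_{i+1}$ at and above its top. Also put $g_0:=\min\{y,1\}$ and $g_{2p+1}:=T-\min\{h-y,1\}$. By the order of the substrips, every node $v$ satisfies

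$$g_i(v)=t_{i+1}\quad\text{or}\quad g_j(v)=t_{j-1},\qquad0\le i<j\le2p+1.\tag{4}$$

*A partition of the nodes.* By (4), once $g_i(v)\le t_i$ we have $g_j(v)<t_j$ for all $j>i$. Moreover $g_0\ge t_0$ and $g_{2p+1}\le t_{2p+1}$. Hence the strip is partitioned into the sets $K_0,M_0,K_1,\dots,M_{2p},K_{2p+1}$, where

$$K_i:=\{v:g_i(v)=t_i\},\qquad M_i:=\{v:g_i(v)>t_i,\ g_{i+1}(v)<t_{i+1}\}.$$

The set $K_0$ is the bottom and $K_{2p+1}$ is the top. The leveling $g_j-t_j$ is negative on the sets listed before $K_j$ and positive on those listed after it. So every edge lies within some set $K_i\cup M_i\cup K_{i+1}$.

We claim that $|M_i|\le8A\Lambda e_i$. For $i<p$, the nodes of $M_i$ are interior and lie below the top of $Z_{i+1}$, so there are at most $\Lambda A2^{i+2}$ of them. The case $i>p$ is symmetric, and $|M_p|\le\Lambda h<8A\Lambda2^p$. Consequently

$$s_i(v):=t_i+\lceil\mathrm{rk}_{M_i}(v)/(8A\Lambda)\rceil$$

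is a leveling of $M_i$ with $t_i<s_i\le t_{i+1}$.

*The crossing.* Let $f:=t_i$ on $K_i$, and let $f$ be the median of $g_i,s_i,g_{i+1}$ on $M_i$. By (4), we have $g_{i+1}\le f\le g_i$ on $M_i$, and $g_{i+1}=f=g_i$ on $K_i\cup K_{i+1}$. Within $M_i$, $f$ is a median of levelings. If $u\in K_i\cup K_{i+1}$ is adjacent to $v\in K_i\cup M_i\cup K_{i+1}$, then

$$f(u)-1\le g_{i+1}(v)\le f(v)\le g_i(v)\le f(u)+1.$$

Thus $f$ is a crossing.

*The loads.* The ranges of the $s_i$ are disjoint. So, for a given $t$, at most $8A\Lambda$ nodes lie in some $M_i$ and have $s_i=t$. Any other interior node $v$ with $f(v)=t$ is of one of three kinds:

- $v\in K_i$ with $1\le i\le2p$, and $g_i(v)=t=t_i$;
- $v\in M_i$ and $t_i<g_i(v)=t<s_i(v)\le t_{i+1}$;
- $v\in M_i$ and $t_i<s_i(v)<g_{i+1}(v)=t<t_{i+1}$.

The last two require $e_i>1$, and hence $0<i<2p$. In each case there is $j\in\{1,\dots,2p\}$ with $t_{j-1}<t<t_{j+1}$ and $f_j(v)=t-t_{j-1}$. Therefore (b) holds with

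$$P(t):=\{(j,\,t-t_{j-1}):1\le j\le2p,\ t_{j-1}<t<t_{j+1}\}.$$

□

### 3.3 Random crossings of thin strips

We now apply the two constructions recursively. The resulting estimate does not depend on the height of the strip.

**Proposition 6** *For every thin strip of height $h$, one can sample in polynomial time a crossing $f$ of length $h/4$ such that*

$$\mathbb E\exp\left(\frac{\mathrm{load}_f(t)}{\kappa b}\right)\le\frac{65}{64},\qquad0<t<h/4.\tag{5}$$

**Proof.** We use induction on $h$. For $h<8A$ the construction below makes no recursive call.

Call a set $I\subseteq\{0,\dots,h\}$ of consecutive levels *crowded* if it contains more than $8b|I|$ interior nodes. Call a level *good* if it lies in no crowded set. A minimal family of crowded sets covering all the other levels covers each level at most twice. So at most $2\cdot2bh/(8b)=h/2$ levels are not good. Let the good levels be $j_0<\dots<j_r$, where $r\ge h/2$.

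Each good level contains at most $8b$ interior nodes. Each substrip $[j_{k-1},j_k]$ is $16b$-tame, because its nodes within $j$ levels of either end lie on at most $j+1\le2j$ consecutive levels, one of which is good. Apply Proposition 5 to each of these $r$ substrips, with $\Lambda=16b$. Apply Proposition 4, with $m=32$, to every $Z_i$ that arises. The resulting thin strips have total height at most $32\cdot8h/A=h/4$. Cross them independently, using the induction hypothesis.

We obtain crossings of the $r$ substrips, whose lengths are not random. Concatenate them by adding to each the lengths of those before it, and extend the result by constants below $j_0$ and above $j_r$. This is a crossing $f^*$ of the whole strip, of some length $T^*\ge r\ge h/2$.

A value $t$ with $0<t<T^*$ is taken on at most one good level and in the interior of at most two of the substrips. If two substrips are involved, $t$ is an end value of both crossings, and the corresponding sets $P$ are empty. Hence

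$$\mathrm{load}_{f^*}(t)\le8b+2\cdot8A\cdot16b+64\cdot2b+Y_t\le257Ab+Y_t,$$

where $Y_t$ is a sum of at most $64$ independent loads, each satisfying (5). In particular, $\mathbb E\exp(Y_t/(\kappa b))\le(65/64)^{64}<e$. This sum is empty unless $t$ lies strictly inside the range of a substrip of height at least $8A$. By Proposition 5, such values $t$ form a fixed set of size at most $h/A$.

Choose $z$ uniformly from $\{1,\dots,h/4\}$, independently of everything else, and let

$$f:=\min\big\{\max\{f^*-z,\,0\},\ h/4\big\}.$$

Since $z+h/4\le T^*$, this is a crossing of length $h/4$, and $\mathrm{load}_f(t)=\mathrm{load}_{f^*}(z+t)$ for $0<t<h/4$. The sum $Y_{z+t}$ is nonempty with probability at most $4/A$. Therefore the expectation in (5) is at most

$$e^{257A/\kappa}\left(1+\frac{4(e-1)}A\right)<1.004\cdot1.007<\frac{65}{64}.$$

The total height falls by a factor of at least $4$ at each depth of the recursion. So there are $O(h)$ calls, each taking polynomial time. □

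### 3.4 The completion

**Proposition 7** *Let $\tau$ be an end layout. Given a layout of the subgraph induced by $F$ with bandwidth at most $b$, where $b\ge1$, one can find in expected polynomial time a completion of $\tau$ with bandwidth $O(\lambda_\tau(G)+b\log n)$. In particular,*

$$\phi_\tau(G)=O\big(\lambda_\tau(G)+\phi(G)\log n\big).$$

**Proof.** Let $\lambda:=\lambda_\tau(G)$ and $H:=\lfloor|F|/(2\lambda)\rfloor$. If $H=0$, apply Proposition 1(d) to the zero function. Otherwise, let $d_L(v)$ and $d_R(v)$ be the distances from $v$ to the nearest node of $L$ and of $R$, taken as infinite for an empty set. Define

$$y:=\min\{d_L,H\}+H-\min\{d_R,H\}.$$

By Proposition 1(b), every path from $L$ to $R$ has more than $2H$ edges. If both minima changed along one edge, there would be such a path with at most $2H-1$ edges. So $y$ is a leveling, and it makes $V$ a strip of height $2H$ with bottom $L$, top $R$ and interior $F$.

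This strip is $4\lambda$-tame. For $j<H$ this follows from Proposition 1(a), and for $j\ge H$ from $|F|<2\lambda(H+1)\le4\lambda j$. Put $\Lambda:=b\lceil4\lambda/b\rceil\le4\lambda+b$ and $m:=2\Lambda/b$. Apply Proposition 5, split each $Z_i$ by Proposition 4, and cross the thin strips independently by Proposition 6. The resulting crossing $f$ has length $T$ with $T+1\le n$, and

$$\mathrm{load}_f(t)\le8A\Lambda+4mb+Y_t,\qquad0\le t\le T,$$

where $Y_t$ is a sum of at most $2m$ independent loads satisfying (5). Thus $\mathbb E\exp(Y_t/(\kappa b))\le e^{m/32}$, and Markov's inequality gives

$$\Pr\big[Y_t>\kappa b\,(m/32+\ln2n)\big]\le\frac1{2n}.$$

With probability at least $1/2$, all loads are at most $(8A+8+\kappa/16)\Lambda+\kappa b\ln2n$, which is $O(\lambda+b\log n)$. We repeat until this happens, and then apply Proposition 1(d) to the restriction of $f$ to $F$. □

Only the free nodes need to have a good layout. Taking $L=\{v\}$ and $R=\emptyset$, for which a breadth-first order shows $\lambda_\tau(G)\le2\alpha(G)$, we obtain a statement about ordinary bandwidth.

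**Corollary 1** *If $G-v$ has bandwidth at most $b$ for some node $v$, where $b\ge1$, then $\phi(G)=O(\alpha(G)+b\log n)$.*

## 4 Worst-Case Instances

The examples use paths that are cheap to lay out one after the other, but expensive to lay out side by side. The fixed nodes force them to run side by side.

### 4.1 Rods

Given integers $k,w\ge3$, let $B:=2kw$ and $D:=B^{k+2}$. For $j=1,\dots,k$, *rod* $j$ is built from a path on $D$ nodes, divided into consecutive *periods* of $wB^j$ nodes. The last $B^j$ nodes of each period are *heavy*, and each heavy node has $w$ pendant leaves. Thus a rod has $D$ pendant leaves, and at most $h$ of them are attached to its first $h$ path nodes.

**Proposition 8** *Let $G$ contain rods $1,\dots,k$ as disjoint subgraphs. In a leveling of $V$ of width at most $kw/4$, there are no $2wB^k$ consecutive levels each of which meets the paths of all $k$ rods.*

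**Proof.** Suppose that $I_k$ is such an interval of levels. We construct intervals $I_k\supseteq\dots\supseteq I_0$, with $|I_j|\ge2wB^j$, such that every level of $I_{j-1}$ contains a heavy node of rod $j$.

Given $I_j$, take a path node of rod $j$ on a middle level of $I_j$. Its period has $wB^j$ nodes, so it stays within $I_j$. The heavy nodes of this period form a path, and hence cover an interval $I_{j-1}\subseteq I_j$. Their $wB^j$ leaves lie on at most $|I_{j-1}|+2\le3|I_{j-1}|$ levels. The bound on the width gives $|I_{j-1}|\ge B^j/k=2wB^{j-1}$.

A level of $I_0$ now contains $k$ heavy nodes. Their $kw$ leaves lie on three levels, which hold at most $3kw/4$ nodes. This is a contradiction. □

### 4.2 Trees with a fixed left end

The first family shows that Proposition 3 is tight up to a constant factor, whatever the relative size of $\lambda_\tau(G)$ and $\phi(G)$.

**Proposition 9** *For all $k,w\ge3$ there are a tree $G$ with $n\le3k(2kw)^{k+2}$ and an end layout $\tau$ with $|L|=k$ and $R=\emptyset$ such that*

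$$\lambda_\tau(G)\le5k,\qquad\phi(G)\le3w,\qquad\phi_\tau(G)>kw/4.$$

**Proof.** Take a path from $u_1$ to $u_k$, the *spine*, on which nodes $u_1,\dots,u_k$ appear at successive distances $D$. Join $u_j$ to the first path node of rod $j$, and set $\tau_{u_j}:=j$. This tree has at most $3kD$ nodes.

Put each spine node on the level given by its distance from $u_1$. Put the $i$-th path node of rod $j$, with its leaves, on level $(j-1)D+i$. The width is at most $w+2$, so $\phi(G)\le2w+3\le3w$.

At most $4kh$ free nodes are within distance $h$ of $L$, namely $2kh$ spine nodes, $kh$ path nodes and $kh$ leaves. Sorting the free nodes by their distance from $L$ therefore satisfies (2) with $\lambda=5k$.

Suppose that a completion $\pi$ has bandwidth $p\le kw/4$, and consider the leveling $\lceil\pi/p\rceil$. The path of each rod starts on a level at most $k+1$. Having $D$ nodes, it reaches a level at least $D/p\ge8B^{k+1}$. So all $k$ paths meet every level from $k+1$ to $8B^{k+1}$, contradicting Proposition 8. □

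### 4.3 Two fixed nodes

Fixing only the first node $u$ costs at most a factor $2$, as one sees by folding an optimal layout at $u$. Fixing the last node as well can cost an unbounded factor, which none of the relaxations of Section 2 detects.

**Proposition 10** *For every $k\ge4$ there are a planar graph $G$ with $\log n=\Theta(k\log k)$ and an end layout $\tau$ with $|L|=|R|=1$ such that*

$$\lambda_\tau(G)\le3k^2,\qquad\phi(G)\le6k^2,\qquad\phi_\tau(G)>k^3/4.$$

**Proof.** Take the $k$ rods with $w:=k^2$, two more nodes $u$ and $v$, and let $Q:=D/k$. Connect $u$ to the first path node of each rod, and $v$ to the last, by a *lead*, that is, a path with $Q$ new internal nodes. Also attach to $u$ a total of $w$ pendant paths of $D$ nodes each. Fix $u$ in position $1$ and $v$ in position $n$. The graph is planar, and $wD\le n\le3wD$.

*The bandwidth.* Put $u$ and $v$ on level $0$, and the $i$-th node of each pendant path on level $-i$. List the $2D$ nodes of each rod in path order, with each heavy node followed by its leaves. Adjacent nodes are at most $w+1$ apart in this list. Cut it into $D/w=Q/k$ groups of $2w$ nodes, and put the groups of rod $j$ in order on levels $(j-1)Q/k+1,\dots,jQ/k$.

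If a lead goes to a rod node on level $z\in\{1,\dots,Q\}$, put its $i$-th internal node, counted from $u$ or $v$, on level $\min\{i,\,z+Q+1-i\}$. Each lead then has at most two internal nodes on any level. We obtain a leveling of width at most $2w+4k\le3w$, so $\phi(G)\le6w$.

*The relaxation.* Define another leveling $y$ as the distance from $u$ along each of the $k$ paths to $v$ and along each pendant path. Each leaf of a rod is put on the level of its neighbor. Then $u$ and $v$ are alone on the lowest and the highest level.

Apart from the leaves of the rods, each level has at most $w+k$ nodes. These leaves number $kD=wQ$, and all of them are more than $Q$ levels away from both $u$ and $v$. Hence at most $(2w+k)h\le3wh$ other nodes lie within $h$ levels of $u$, and likewise for $v$. Differences of $y$ are at most distances in $G$, so sorting by $y$ satisfies (2) with $\lambda=3w$.

*The completions.* Suppose that a completion $\pi$ has bandwidth $p\le kw/4$. In the leveling $\lceil\pi/p\rceil$, node $u$ is on level $1$ and node $v$ is on a level at least $wD/p\ge4Q$. The path of each rod therefore starts on a level at most $Q+2$ and ends on a level at least $3Q-1$. All $k$ paths meet the $2Q-2\ge2wB^k$ levels from $Q+2$ to $3Q-1$, contradicting Proposition 8. □

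Here $k=\Theta(\log n/\log\log n)$, and by Proposition 2 the bilevel relaxations have value at most $15k^2$.

**Corollary 2** *There are arbitrarily large planar graphs, with only the first and the last node fixed, for which $\phi_\tau(G)$ exceeds $\phi(G)$, $\lambda_\tau(G)$ and the values of the bilevel relaxations of [3] by a factor $\Omega(\log n/\log\log n)$.*

### 4.4 Nodes fixed in the middle

Proposition 7 needs the assumption that the fixed nodes are at the ends.

**Proposition 11** *There are arbitrarily large graphs with partial layouts $\tau$, not end layouts, such that $\lambda_\tau(G)+\phi(G)=O(\sqrt n)$ and $\phi_\tau(G)=\Omega(n)$.*

**Proof.** Let $n=2p^2$ with $p\ge3$. Fix the nodes of a path, in order, in all positions that are not multiples of $p$. Join its first node to a path $x_1\dots x_{p+1}$ of free nodes, and let $x_{p+1},\dots,x_{2p}$ form a clique. The graph is a path ending in a clique on $p$ nodes, so $\phi(G)=p-1$.

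Put $x_i$ in position $ip$. The fixed node at distance $j$ from the first one has position at most $2j+1$, and its distance from $x_i$ is at least $j+i/2$. Edges between fixed nodes have length at most $2$. Hence (2) holds with $\lambda=2p$. On the other hand, every completion puts the clique on $p$ distinct multiples of $p$, so $\phi_\tau(G)\ge p(p-1)$. □

## 5 Conclusions

For layouts built from the ends, the relaxation of [3] and the bandwidth of the graph together determine the cost of the best completion within a factor $O(\log n)$. Their product also bounds this cost up to a constant, and that bound cannot be improved in order of magnitude without reference to $n$. The bilevel relaxations add at most $2\alpha(G)$ to the basic one, so they do not change these worst-case orders.

The constant in Proposition 7 is very large, and we make no claim about the practical value of the algorithm. We also leave a gap: the least function $g(n)$ for which $\phi_\tau(G)=O(\lambda_\tau(G)+g(n)\,\phi(G))$ holds for all end layouts lies between $\log n/\log\log n$ and $\log n$, and we have not determined its exact order.
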